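# Active Sampling of Many Sources for Sequential Estimation: A Phase Transition and a $2/\pi$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ sources share a parameter $\theta$, and that each also has a private parameter drawn from a known prior on an interval. As in the framework of Mukherjee, Tajer, Chen and Das, one source is sampled at a time until the posterior variance of $\theta$ is at most $\beta$. We ask how the least expected delay depends on $K$, and find a phase transition. Take a uniform prior. If $1\ll K\ll\beta^{-1/2}$, the best attainable information per sample is that of the best single source. If $\beta^{-1/2}\ll K\ll\beta^{-1}$, active sampling of sources near the ends of the interval recovers a fraction $2/\pi$ of the information lost to their private parameters, and this fraction is optimal. It is the same for all smooth curved exponential families and does not depend on the length of the interval. For priors that behave like $(\text{distance})^{p-1}$ at the endpoints, $0<p<2$, the transition occurs at $K\asymp\beta^{-p/2}$, and the fraction is determined by the largest zero of the parabolic cylinder function $D_{2-p}$.

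## 1 Introduction

### 1.1 Overview

Consider $K$ sensors that measure a quantity $\theta$. Each has a biased main channel and a weak unbiased channel, so that a sample from sensor $i$ is
$$Y=\big(\theta+B\alpha_i+Z,\ \ \sqrt I\,\theta+Z'\big).\tag{1}$$
Here $Z,Z'$ are independent standard normal variables, $B,I>0$ are known, and the $\alpha_i$ are independent and uniform on $[0,1]$. Let $T^*(\beta,K)$ be the least expected number of samples needed to bring the posterior variance of $\theta$ down to $\beta$.

With known biases, a sample carries Fisher information $I+1$. With an unknown bias, a long run of samples from one sensor carries only $I$ per sample, since the main channel reveals nothing beyond $\theta+B\alpha_i$. All sensors are equally informative in this sense. Is anything gained by having many of them, even when there are far fewer sensors than samples?

We prove that, as $\beta\to0$,
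$$\beta\,T^*(\beta,K)\to\begin{cases}1/I, & 1\ll K\ll\beta^{-1/2},\\[2pt] 1/(I+2/\pi), & \beta^{-1/2}\ll K\ll\beta^{-1}.\end{cases}\tag{2}$$
For $I=0.01$ the limit drops from $100$ to about $1.55$, however large $B$ is. After a screening phase, the optimal rule keeps a sensor while its estimated bias lies *outside* the range allowed by the prior. It drops the sensor when the estimate enters that range. We establish the corresponding result for general smooth models.

### 1.2 Related Literature

**Active Sampling for Estimation.** Sequential design goes back to Chernoff [2]. Controlled estimation of a shared parameter is studied in [3], and the conditional cost constraint is due to Moustakides, Yaacoub and Mei [4]. Mukherjee, Tajer, Chen and Das [1] combine this constraint with shared and private parameters. Their bounds are for fixed $K$ and involve the diagonal entries of the Fisher information matrix. Li and Zhao [5] prove asymptotic optimality of greedy selection for a parameter of fixed dimension and a fixed finite set of experiments. Kim, Ahn and Min [6] prove optimality of Fisher information tracking for a scalar parameter with binary responses. In these works, local Fisher information determines the answer. Here the number of parameters grows, and it no longer does.

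**Many Sources.** A common parameter accompanied by many incidental ones is the setting of Neyman and Scott [7]. The closest adaptive results concern infinite-armed bandits. Carpentier and Valko [8] study simple regret. Wang, Baharav, Han, Jiao and Tse [9] show that estimating the endpoint of a reservoir with tail exponent $p$ to accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-\max(p,2)})$ adaptive samples, against $\Theta(\epsilon^{-2-p})$ non-adaptive ones. The idea of concentrating on extreme sources appears in these works, as does the number $\epsilon^{-p}$ of sources needed to find one. They treat unknown reservoirs and give orders of magnitude. We treat a known prior and obtain exact constants.

**Techniques.** The converse uses a conditional form of the weighted van Trees argument [10]. The connection between square-root boundaries, zeros of parabolic cylinder functions and sharp martingale inequalities is classical [11, 12]. The number $2/\pi$ is also the efficiency of one-bit Gaussian mean estimation [13], although no quantization occurs here.

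### 1.3 Contributions

- **Information rate.** We determine how much Fisher information about $\theta$ per sample can be drawn from one source by optional stopping, when the expected run is long.
- **Converse.** We bound the delay of every procedure, uniformly in $K$ and $\beta$.
- **Sampling rule.** We give a screening rule, followed by a square-root boundary, that attains this bound. This determines the leading constant on both sides of the transition, with no logarithmic gap in its location.

## 2 Active Sampling Model

The shared parameter $\theta$ has prior density $\pi_\theta$ on a compact interval $\Theta$. The private parameters $\alpha_1,\dots,\alpha_K$ are independent of $\theta$ and of each other. They have a common density $g$ on an interval, which we rescale to $[0,1]$. Given the parameters, the sources generate independent i.i.d. streams, and stream $i$ has density $f(\cdot\mid\theta,\alpha_i)$. This is the model of [1] with sources that are exchangeable a priori.

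At time $t$, a sampling rule selects a source $\psi(t)\in[K]$ using the past and, possibly, independent randomization. It then observes the next sample of that source. We write $\mathcal F_t$ for the resulting filtration. A procedure consists of a sampling rule, a stopping time $T$, and an estimator $\hat\theta_T$.

## 3 Problem Statement

### 3.1 Estimating the Shared Parameter

The conditional quadratic cost $\mathbb E[(\hat\theta_T-\theta)^2\mid\mathcal F_T]$ is minimized by the posterior mean. We therefore set $V_t\triangleq\operatorname{Var}(\theta\mid\mathcal F_t)$ and
$$T^*(\beta,K)\triangleq\inf\big\{\mathbb E[T]:\ V_T\le\beta\ \text{ almost surely}\big\}.$$
This is the problem of [1] with slack private tolerances, so the $\alpha_i$ act as nuisance parameters. Our lower bounds remain valid under any private tolerances.

### 3.2 Technical Assumptions

**A1.** The model is $f(y\mid\theta,\alpha)=\exp\{\eta(\theta,\alpha)\cdot y-\kappa(\eta(\theta,\alpha))\}$, within a minimal exponential family on $\mathbb R^d$. The map $\eta$ is smooth near $\Theta\times[0,1]$. On that set it is injective, has rank two, and takes values in the interior of the natural parameter space.

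**A2.** The density $\pi_\theta$ is positive and continuously differentiable on $\Theta$.

**A3.** For some $p\in(0,2)$ and some positive Lipschitz function $g_0$ on $[0,1]$, we have $g(\alpha)=[\alpha(1-\alpha)]^{p-1}g_0(\alpha)$.

Assumption A1 covers regular identifiable Gaussian, Poisson and finite-alphabet models, with $y$ the sufficient statistic. Uniform priors, which are used in the experiments of [1], have $p=1$.

Let $\mu(\theta,\alpha)$ and $\Sigma(\theta,\alpha)$ be the mean and covariance of a sample. Let $J_{\theta\theta},J_{\theta\alpha},J_{\alpha\alpha}$ be the entries of its Fisher information matrix. The *nuisance loss* and the *efficient information* are
$$\Delta\triangleq J_{\theta\alpha}^2/J_{\alpha\alpha},\qquad I\triangleq J_{\theta\theta}-\Delta>0 .$$

## 4 Active Sampling of Many Sources

### 4.1 Information Rates

For $z\in\mathbb R$, let $\rho_z$ be the probability density on $(0,\infty)$ proportional to $a^{p-1}e^{-az-a^2/2}$. Denote its normalizing integral, mean and variance by $L(z)$, $m(z)$ and $v(z)$, and put $s(z)\triangleq z+m(z)$. Define
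$$z_p\triangleq\text{the largest root of } z\,s(z)=1-p,\qquad \gamma_p\triangleq s(z_p)^2 .$$
Lemma 1 shows that $z_p$ is the largest zero of $D_{2-p}$ and that $1-p/2<\gamma_p<1$. Explicitly,
$$z_1=0,\qquad\gamma_1=\frac2\pi,\qquad\text{and}\qquad \gamma_p=\Big(\frac{1-p}{z_p}\Big)^2\quad\text{for }p\ne1 .$$
The two relevant rates are
$$\Gamma_0(\theta)\triangleq\max_{\alpha\in[0,1]}I(\theta,\alpha),\qquad \Gamma_1(\theta)\triangleq\max\Big\{\Gamma_0(\theta),\ \max_{\alpha\in\{0,1\}}\big[I(\theta,\alpha)+\gamma_p\Delta(\theta,\alpha)\big]\Big\}.$$
We set $W_j\triangleq\mathbb E[1/\Gamma_j(\theta)]$ for $j=0,1$.

The extra term has a simple origin. Let $\mathsf D_t$ be the posterior variance of a source's private parameter, given $\theta$ and $t$ of its samples. This is the private cost of [1], evaluated at the true $\theta$. The proof of Lemma 2 shows that the next sample from the source carries information
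$$I+\Delta\,(1-tJ_{\alpha\alpha}\mathsf D_t)^2+o(1)\tag{3}$$
about $\theta$. Away from the endpoints, $\mathsf D_t$ is close to its Cramér–Rao value $1/(tJ_{\alpha\alpha})$. Near an endpoint it is not, and an active rule can spend almost all its samples there.

### 4.2 Estimators

The final estimate is the posterior mean. Sampling is guided by a pilot estimate. Given the mean $\bar Y_n$ of $n$ samples from source 1, let $\tilde\theta_n$ be the first coordinate of a minimizer of $|\bar Y_n-\mu(\theta,\alpha)|$ over $\Theta\times[0,1]$. All minimizers and maximizers are selected measurably.

### 4.3 Sampling Rules

**Single-source rules.** These rules decide when to leave a source. They depend on a nominal value $\theta$, an integer $M$, and a power of two $N$. Each uses at most $MN$ samples. Below, $\bar Y_t$ is the mean of the source's first $t$ samples.

The *interior rule* has nominal rate $\Gamma_0(\theta)$. Let $\alpha^\circ$ maximize $I(\theta,\cdot)$. Take $t=\lceil\sqrt N\rceil$ samples. Continue to $N$ samples if $|\bar Y_t-\mu(\theta,\alpha^\circ)|\le1/M$, and stop otherwise.

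The *edge rule at $0$* has nominal rate $I(\theta,0)+\gamma_p\Delta(\theta,0)$. Fix $b\in(p,2)$, and fix $R$ so that
$$dR^{-2}\sum_{j\ge0}2^{j(1-2/b)}<\mathbb P\{\mathcal N(0,1)>z_p\}.\tag{4}$$
With subscripts on $\eta$ denoting partial derivatives, define
$$z_t\triangleq-\sqrt{t/J_{\alpha\alpha}(\theta,0)}\ \ \eta_\alpha(\theta,0)\cdot\big(\bar Y_t-\mu(\theta,0)\big).$$

1. *Screening.* At $t=1,2,4,\dots,N$, stop if $|\Sigma(\theta,0)^{-1/2}(\bar Y_t-\mu(\theta,0))|>RN^{-1/2}(N/t)^{1/b}$.
2. *Square-root boundary.* If the source passes all these checks, stop at the first $t\ge N$ with $z_t\le z_p$, or at $t=MN$ at the latest.

The edge rule at $1$ and its statistic $\bar z_t$ are obtained by replacing $\alpha$ with $1-\alpha$. We put $\ell_N\triangleq N$ for the interior rule and $\ell_N\triangleq N^{1-p/2}$ for the edge rules.

**The full rule.** Fix a small $\epsilon>0$, and take $M$ from Lemma 4. If only $K\to\infty$ is assumed, allow only the interior rule and write $\Gamma=\Gamma_0$. If $K\beta^{p/2}\to\infty$, allow all three rules and write $\Gamma=\Gamma_1$. In either case, letting $N\beta\to0$ slowly enough gives
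$$N\to\infty,\qquad N\beta\to0,\qquad K\beta\ell_N\to\infty\ \text{ for each allowed rule.}\tag{5}$$

- **Stage 1.** Take $n_1=\lceil\epsilon/\beta\rceil$ samples from source 1, and put $\tilde\theta=\tilde\theta_{n_1}$.
- **Stage 2.** Choose an allowed rule with nominal value $\tilde\theta$ and nominal rate $\Gamma(\tilde\theta)$. Let $\mathcal I$ be the Fisher information at $\tilde\theta$ of one run of this rule, with $\alpha$ integrated out. Apply the rule to $K'=\lceil(1+\epsilon)/(\beta\mathcal I)\rceil$ new sources. Abort the stage if it reaches $n_2=\lceil4/(\beta\min\Gamma_0)\rceil$ samples.
- **Stage 3.** Sample source 1 indefinitely.

### 4.4 Stopping Rule

As in [1, 4], we stop at $T=\inf\{t:V_t\le\beta\}$, so the constraint holds by construction.

### 4.5 Performance Guarantees

**Theorem 1 (Converse).** *Under A1–A3, for every $h>0$ there is $C(h)<\infty$ such that, for all $K\ge1$ and $\beta\in(0,1)$,*
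$$\beta\,T^*(\beta,K)\ \ge\ \max\big\{W_0-C(h)K\beta^{p/2},\ \ W_1-C(h)K\beta\big\}-h .$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Achievability).** *Under A1–A3, let $\beta\to0$ with $K=K(\beta)$. If $K\to\infty$, then $\limsup\beta T^*(\beta,K)\le W_0$. If $K\beta^{p/2}\to\infty$, then $\limsup\beta T^*(\beta,K)\le W_1$.*

*Proof.* See Appendix C. ∎

Together, these give the main result.

**Theorem 3 (Phase transition).** *Under A1–A3, as $\beta\to0$ and $K\to\infty$,*
$$\beta\,T^*(\beta,K)\to\begin{cases}W_0, & \text{if } K\beta^{p/2}\to0,\\ W_1, & \text{if } K\beta^{p/2}\to\infty\text{ and }K\beta\to0 .\end{cases}$$

## 5 Examples

### 5.1 The Recovered Fraction

| Prior of $\alpha_i$ | $p$ | Transition at $K\asymp$ | $z_p$ | $\gamma_p$ |
|---|---|---|---|---|
| Arcsine | $1/2$ | $\beta^{-1/4}$ | $\approx0.551$ | $\approx0.824$ |
| Uniform | $1$ | $\beta^{-1/2}$ | $0$ | $2/\pi\approx0.637$ |
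| Semicircle | $3/2$ | $\beta^{-3/4}$ | $\approx-0.765$ | $\approx0.427$ |

We have $\Gamma_1(\theta)>\Gamma_0(\theta)$ whenever $I(\theta,\cdot)$ attains its maximum at an endpoint where $J_{\theta\alpha}\neq0$. For the sensors $\mathcal N(\theta,\alpha_i)$ used in [1], the parameters are orthogonal, so $\Delta=0$ and the two limits coincide.

### 5.2 Biased Sensors

In model (1), the efficient information is the constant $I$, and $\Delta=1$. Theorem 3 therefore gives (2). When the bias range is wide, no number of additional sensors improves on this limit.

**Theorem 4.** *There is an absolute constant $B_0$ such that, in model (1) with $B\ge B_0$ and under A2, $\beta T^*(\beta,K)\to1/(I+2/\pi)$ whenever $\beta\to0$ and $K\sqrt\beta\to\infty$.*

*Proof.* See Appendix D. ∎

## 6 Conclusions

With enough sources, the endpoints of the private prior change the first-order sample complexity of active sequential estimation. The fraction of the nuisance loss that can be recovered there depends only on the endpoint exponent.

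The results are first-order, and the efficiency of our rule is approached only logarithmically in $M$. We have not determined the limit in the critical window $K\asymp\beta^{-p/2}$. For $K\gtrsim1/\beta$, we have determined it only in the setting of Theorem 4.

## Appendix A: Useful Lemmas

Write $\gamma=\gamma_p$, and define
$$u\triangleq zs+p-1,\qquad \omega\triangleq\gamma+\frac{2\gamma}{2-p}\,u-s^2,\qquad \mathcal LF\triangleq F+\tfrac12F''-(m+z/2)F' .$$

**Lemma 1.**

*(a) The function $v$ is bounded and $s'=1-v$. As $z\to-\infty$, we have $v\to1$, $s\to0$ and $u\to0$.*

*(b) The root $z_p$ exists, $u>0$ on $(z_p,\infty)$, and $1-p/2<\gamma<1$. Moreover, $\omega\ge0$ on $\mathbb R$ and $\omega(z_p)=0$.*

*(c) We have $\mathcal Lu=0$ and $\mathcal L\omega=\gamma-(1-v)^2$. The function $uL$ is a positive multiple of $e^{z^2/4}D_{2-p}(z)$.*

*Proof.* (a) Differentiation gives $L'=-mL$ and $m'=-v$. Integration by parts gives $\int a(a+z)\rho_z(a)\,da=p$, that is, $v+ms=p$. Hence
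$$s'=1-v=s^2-u.\tag{6}$$
For $z>0$ it follows that $v\le p$ and $m\le p/z$. As $z\to-\infty$, the law of $a+z$ under $\rho_z$ converges, with its moments, to $\mathcal N(0,1)$. Thus $s\to0$, $v\to1$ and $m/|z|\to1$. Then $ms\to p-1$, which gives $u\to0$.

(b) If $p\ge1$, integration by parts shows that $s>0$ everywhere. If $p<1$, then $s'=1-p>0$ at every zero of $s$. In both cases, $\{s>0\}$ is an interval $(z_-,\infty)$ with $z_-\ge-\infty$.

On $\{s\ne0\}$, put $Q\triangleq(p+2zs)/s^2$. By (6),
$$Q'=2uv/s^3 .$$
By (a), $Q\to\infty$ as $z\downarrow z_-$. As $z\to\infty$, we have $Q\to2$ and $u\to\infty$. If $u$ had no zero in $(z_-,\infty)$, then $Q$ would increase there, which is impossible. At any such zero, $u'=s+zs^2=(2-p)s>0$. So the zero is unique, and it is $z_p$.

It follows that the minimum of $Q$ on $\{s>0\}$ is $Q(z_p)=(2-p)/\gamma<2$. On $\{s<0\}$ we have $z<s<0$, so $Q>2$. Therefore
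$$\omega=s^2\Big(\frac{\gamma Q}{2-p}-1\Big)\ge0,$$
with equality at $z_p$. The inequality extends to a zero of $s$ by continuity. Finally, (6) gives $\gamma=1-v(z_p)<1$.

(c) Differentiating (6) gives $\frac12s''-(m+z/2)s'=-s/2$. Hence $\mathcal L(s^2)=(s')^2$ and $\mathcal L(zs)=s'-ms=1-p$, which prove the two identities. Also $uL=(z-\frac d{dz})^2L$. The last claim now follows from the standard formulas $L\propto e^{z^2/4}D_{-p}$ and $(z-\frac d{dz})(e^{z^2/4}D_\nu)=e^{z^2/4}D_{\nu+1}$. ∎

**Single-source notation.** In the rest of this appendix, $\theta$ is fixed and suppressed. Constants $c,C>0$ and error terms are uniform in $\theta$. Let $\mathbb P_\alpha$ be the law of one stream given $\alpha$, and let $\mathbb P$ be the joint law when $\alpha\sim g$. Stopping times are bounded, and may use randomness independent of $\alpha$ and the stream.

By A1 and compactness, the samples have a uniformly bounded exponential moment, and
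$$\mathrm{KL}(\alpha\,\|\,\alpha')\ge c|\alpha-\alpha'|^2,\qquad|\mu(\theta,\alpha)-\mu(\theta',\alpha')|\ge c\,(|\theta-\theta'|+|\alpha-\alpha'|).\tag{7}$$

Let $\langle\cdot\rangle_t$ denote the posterior average over the private parameter after $t$ samples, with dummy variable $\alpha'$. The score for $\theta$ in the marginal model is the martingale
$$S_t=\langle\sigma_t\rangle_t,\qquad\sigma_t(\alpha')\triangleq t\,\eta_\theta(\alpha')\cdot(\bar Y_t-\mu(\alpha')).$$
Put $\iota_t\triangleq\mathbb E[(S_{t+1}-S_t)^2\mid\alpha,Y^t]$. The Fisher information of a stopped stream is then $\mathbb ES_\tau^2=\mathbb E\sum_{t<\tau}\iota_t$.

Call a random sequence $e_t$ *negligible* if $\sum_t\mathbb E(|e_t|-\epsilon)_+\le C_\epsilon$ for every $\epsilon>0$. In that case, for every $\tau$,
$$\mathbb E\sum_{t<\tau}|e_t|\le\epsilon\,\mathbb E\tau+C_\epsilon.\tag{8}$$
Let $\delta=1/100$ and $\mathcal E_t\triangleq\{|\bar Y_t-\mu(\alpha)|\le t^{\delta-1/2}\}$. The probability of $\mathcal E_t^c$ decays faster than every power of $t$. Hence $e_t$ is negligible if it tends to zero uniformly on $\mathcal E_t$ and $\mathbb Ee_t^2$ grows at most polynomially. The moment condition holds for all sequences below, since they are polynomially bounded in $t$ and $|\bar Y_t|$. We set $z_t=\bar z_t=0$ at $t=0$.

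Write $J\triangleq J_{\alpha\alpha}(0)$. Choose $r_0\in(0,1/2)$ such that
$$\eta_\alpha(0)\cdot(\mu(\alpha)-\mu(0))\ge J\alpha/2\qquad\text{for }\alpha\le r_0,\tag{9}$$
and such that the analogous bound holds at the other endpoint.

**Lemma 2.** *For each $r\in(0,r_0]$, there is a negligible sequence $e_t$ such that*
$$\iota_t=I(\alpha)+\Delta(0)(1-v(z_t))^2\,\mathbf 1_{\{\alpha\le r\}}+\Delta(1)(1-v(\bar z_t))^2\,\mathbf 1_{\{\alpha\ge1-r\}}+e_t .$$

*Proof.* Work on $\mathcal E_t$ with $t$ large. Put $x=\sqrt t(\alpha'-\alpha)$ and $\zeta=\sqrt t(\bar Y_t-\mu(\alpha))$.

*Localization.* The log-likelihood ratio of $\alpha'$ to $\alpha$ is
$$\sqrt t\,\zeta\cdot(\eta(\alpha')-\eta(\alpha))-t\,\mathrm{KL}(\alpha\|\alpha')\le Ct^\delta|x|-cx^2 .$$
It is at least $-C$ on $\{|\alpha'-\alpha|\le1/t\}$, a set of prior mass at least $ct^{-2}$. So the posterior mass of $\{|x|>t^{2\delta}\}$ is at most $Ce^{-ct^{4\delta}}$.

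*The next sample.* Let $Y$ be the next sample, with scores $\lambda_\theta,\lambda_\alpha$ at the true parameter. Put $\varrho(\alpha')=f(Y\mid\alpha')/f(Y\mid\alpha)$. Bayes' rule gives
$$S_{t+1}-S_t=\frac{\langle\varrho\,\partial_\theta\log f(Y\mid\alpha')\rangle_t+\operatorname{Cov}_t(\sigma_t,\varrho)}{\langle\varrho\rangle_t}.$$
Since $|S_{t+1}-S_t|\le C(t+|Y|)$, the event $\{|Y|>t^\delta\}$ contributes $o(1)$ to $\iota_t$. On its complement, $|\log\varrho|\le Ct^\delta$, so the contribution of $\{|x|>t^{2\delta}\}$ is still smaller than every power of $t$. For $|x|\le t^{2\delta}$, Taylor expansion gives
$$\varrho=1+t^{-1/2}x\lambda_\alpha+O(t^{6\delta-1}),\qquad\sigma_t=\sqrt t\,\zeta\cdot\eta_\theta(\alpha)-\sqrt t\,xJ_{\theta\alpha}(\alpha)+O(t^{4\delta}).$$
Consequently,
$$S_{t+1}-S_t=\lambda_\theta-J_{\theta\alpha}(\alpha)\operatorname{Var}_t(x)\,\lambda_\alpha+O(t^{8\delta-1/2}).$$
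We have $\operatorname{Var}_t(x)=t\mathsf D_t=O(t^{4\delta})$. Squaring and integrating over $Y$ therefore proves (3).

*The posterior variance.* Suppose first that $\min(\alpha,1-\alpha)\ge t^{3\delta-1/2}$. On $\{|x|\le t^{2\delta}\}$, the prior density is constant up to a factor $1+O(t^{-\delta})$. The log-likelihood ratio there is
$$x\,\zeta\cdot\eta_\alpha(\alpha)-J_{\alpha\alpha}(\alpha)x^2/2+O(t^{6\delta-1/2}).$$
Hence $tJ_{\alpha\alpha}\mathsf D_t\to1$. If also $\alpha\le r$, then (9) gives $z_t\le-ct^{3\delta}$, so $v(z_t)\to1$. The same holds for $\bar z_t$ when $\alpha\ge1-r$.

Suppose next that $\alpha\le t^{3\delta-1/2}$, so that $|z_t|\le Ct^{3\delta}$. Put $a=\sqrt{tJ}\,\alpha'$ and expand about $0$. For $a\le C't^{3\delta}$, the log-likelihood ratio is $-az_t-a^2/2+O(t^{9\delta-1/2})$. By A3, the posterior density of $a$ on this range is
$$\rho_{z_t}(a)\,\big(1+O(t^{9\delta-1/2})\big).$$
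Here $C'$ is chosen so that both laws have tails beyond this range that are smaller than every power of $t$. Thus
$$\langle a\rangle_t=m(z_t)+O(t^{12\delta-1/2}),\qquad\operatorname{Var}_t(a)=v(z_t)+o(1).\tag{10}$$
The other endpoint is symmetric. Substituting into (3) proves the lemma. ∎

**Lemma 3.** *For every $\epsilon>0$ there is $C_\epsilon$ such that every stopping time $\tau$ satisfies:*

*(a) $\mathbb ES_\tau^2\le(\Gamma_1+\epsilon)\,\mathbb E\tau+C_\epsilon$;*

*(b) $\mathbb ES_\tau^2\le(\Gamma_0+\epsilon)\,\mathbb E\tau+C_\epsilon n^{1-p/2}$, if $\tau\le n$.*

*Proof.* (a) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $w(z)=\chi(z/A)(\omega(z)-\gamma)$. As $z\to-\infty$, Lemma 1 gives $\omega-\gamma\to0$, $\omega'=o(|z|)$ and $v\to1$. So, for large $A$,
$$w\ge-\gamma,\qquad\mathcal Lw\le-(1-v)^2+\epsilon.\tag{11}$$
The derivatives of $m$ are, up to sign, cumulants of $\rho_z$, and these are bounded on $[-2A,\infty)$. Hence $w$ and its first three derivatives are $O(1+z^2)$.

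Put $U_t=t\,w(z_t)\mathbf 1_{\{\alpha\le r\}}$ and $a_t=\sqrt{tJ}\,\alpha$. We claim that, up to a negligible sequence,
$$\mathbb E[U_{t+1}-U_t\mid\alpha,Y^t]=\big[\mathcal Lw(z_t)-(a_t-m(z_t))\,w'(z_t)\big]\mathbf 1_{\{\alpha\le r\}}.\tag{12}$$
To see this, work on $\mathcal E_t$, and let $X$ be the next increment of the random walk $\sqrt t\,z_t$. Then
$$z_{t+1}-z_t=\frac X{\sqrt{t+1}}-\frac{z_t}{2t}+O\big(|z_t|/t^2\big).$$
If $\alpha\le t^{3\delta-1/2}$, then $\mathbb E_\alpha X=-a_t/\sqrt t+O(t^{6\delta-1})$ and $\mathbb E_\alpha X^2=1+O(t^{3\delta-1/2})$. By a second-order Taylor expansion, the left side of (12) is $w+\frac12w''-(a_t+z_t/2)w'+o(1)$, as claimed. If $t^{3\delta-1/2}<\alpha\le r$, then $z_t\le-ct^{3\delta}$, and the right side vanishes. The left side is $o(1)$, because $w(z_{t+1})\ne0$ requires $X>\sqrt t$. This proves (12).

When (12) is multiplied by $\mathbf 1_{\{\tau>t\}}$ and averaged, we may replace $a_t$ by $\hat a_t=\mathbb E[a_t\mid Y^t,\alpha\le r]$. The sequence $(\hat a_t-m(z_t))w'(z_t)\mathbf 1_{\{\alpha\le r\}}$ is negligible. Indeed, in the first case above it is $O(t^{18\delta-1/2})$ by localization and (10), and in the second it vanishes.

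Now sum over $t<\tau$. Using (8), (11) and $U_\tau\ge-\gamma\tau\mathbf 1_{\{\alpha\le r\}}$, we obtain
$$\mathbb E\sum_{t<\tau}(1-v(z_t))^2\,\mathbf 1_{\{\alpha\le r\}}\le\gamma\,\mathbb E[\tau;\alpha\le r]+2\epsilon\,\mathbb E\tau+C .$$
The same bound holds at the other endpoint. Choose $r$ so that $I(\alpha)$ varies by at most $\epsilon$ on $[0,r]$ and on $[1-r,1]$. Lemma 2 then gives (a), after rescaling $\epsilon$.

(b) The function $(1-v)^2$ is bounded, and it is at most $\epsilon$ on $(-\infty,-A]$ for large $A$. For $\alpha\le r$, (9) and Chebyshev's inequality give $\mathbb P_\alpha\{z_t>-A\}\le C\min\{1,1/(t\alpha^2)\}$. Since $p<2$, integration yields
$$\mathbb P\{z_t>-A,\ \alpha\le r\}\le Ct^{-p/2}.$$
Sum over $t<n$ at both endpoints and apply Lemma 2. ∎

**Lemma 4.** *Let $\epsilon>0$. For every sufficiently large $M$ there are $c,C,N_0$ with the following property. For all $\theta$ and $N\ge N_0$, each single-source rule $\tau$ of Section 4.3 with nominal value $\theta$ satisfies*
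$$\mathbb ES_\tau^2\ge(\text{nominal rate}-\epsilon)\,\mathbb E\tau,\qquad\mathbb E\tau\ge c\,\ell_N,\qquad\int(\mathbb E_\alpha\tau^6)^{1/6}g(\alpha)\,d\alpha\le C\ell_N .$$

*Proof.* **Interior rule.** If $|\mu(\alpha)-\mu(\alpha^\circ)|\le1/(2M)$, then $\mathbb E_\alpha\tau=N-o(N)$. The prior mass of these $\alpha$ is bounded below. If this distance exceeds $2/M$, then $\mathbb E_\alpha\tau=o(N)$. Whenever it is at most $2/M$, (7) gives $I(\alpha)\ge\Gamma_0-C/M$. Since $\tau\le N$, Lemma 2 gives all three claims.

**Edge rule.** By symmetry, consider the endpoint $0$.

*Step 1: moments.* By (7), $|\Sigma(0)^{-1/2}(\mu(\alpha)-\mu(0))|\ge2c_1\alpha$ for some $c_1>0$. Put $a_0=\max(1,R/c_1)$. Suppose that $\sqrt N\alpha\ge a_0$, and let
$$t_*=N\big(a_0/(\sqrt N\alpha)\big)^b .$$
Then $\alpha^{-2}\le t_*\le N$. At a checkpoint $t\ge t_*$, the screening threshold is at most $c_1\alpha$. By Markov's inequality for the fourteenth moment, the source passes with probability at most $C(t\alpha^2)^{-7}\le C(t_*/t)^7$.

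The checkpoints are dyadic and $\tau\le MN$. Hence $\mathbb P_\alpha\{\tau>t\}\le C_M(t_*/t)^7$ for $t\ge2t_*$. For all $\alpha$, it follows that
$$(\mathbb E_\alpha\tau^6)^{1/6}\le C_MN(1+\sqrt N\alpha)^{-b}.\tag{13}$$
Since $b>p$, this proves the third claim. It also gives
$$\mathbb E[\tau;\alpha>r]=o(\ell_N)\ \text{ for each }r>0,\qquad\mathbb E\min(\tau,N)\le C\ell_N .\tag{14}$$
The last constant does not depend on $M$, as one sees by taking $M=1$.

*Step 2: Brownian limit.* Let $\mathbf e=\Sigma(0)^{1/2}\eta_\alpha(0)/\sqrt J$, which is a unit vector. Under $\mathbb P^a$, let $X(x)$ be a standard $d$-dimensional Brownian motion with drift $a\mathbf e$. Put $z(x)=-\mathbf e\cdot X(x)/\sqrt x$ and
$$\mathcal S_x=\big\{|X(2^{-j})|\le R\,2^{j/b-j}\text{ for all }j\ge0\big\}\cap\big\{z>z_p\text{ on }[1,x]\big\}.$$
For $\alpha=a/\sqrt{NJ}$, Donsker's theorem gives
$$N^{-1/2}\Sigma(0)^{-1/2}\sum_{t\le Nx}(Y_t-\mu(0))\Rightarrow X(x).$$
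By Chebyshev's inequality, the probability of failing a check at some time $N2^{-j}$ with $j>j_0$ is at most $C_a\sum_{j>j_0}2^{j(1-2/b)}$. This tends to zero as $j_0\to\infty$, uniformly in $N$. The remaining conditions define a continuity set for Brownian motion.

Thus, for bounded continuous $F$, dominated convergence with (13) and (14) gives
$$\begin{aligned}\frac{J^{p/2}}{g_0(0)\ell_N}\,\mathbb E\sum_{N\le t<\tau}F(z_t)\ &\to\ \int_1^M\!\!\int_0^\infty a^{p-1}\,\mathbb E^a[F(z(x));\mathcal S_x]\,da\,dx\\&=\int_1^Mx^{-p/2}\,\mathbb E^0[(LF)(z(x));\mathcal S_x]\,dx.\end{aligned}\tag{15}$$
The equality is the Cameron–Martin formula. By rotation invariance, the limit does not depend on $\theta$. The argument applies along every convergent sequence of values of $\theta$, so the convergence is uniform.

*Step 3: large $M$.* Under $\mathbb P^0$, the process $y\mapsto z(e^y)$ is a stationary Ornstein–Uhlenbeck process with generator $\mathcal G=\frac12(\partial_z^2-z\partial_z)$. Kill it at $z_p$. The killed generator is self-adjoint with discrete spectrum in $L^2((z_p,\infty),\varphi)$, where $\varphi$ is the standard normal density. Write $(\cdot,\cdot)$ for the inner product.

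Since $L''-zL'=pL$, we have
$$(\mathcal G+1-p/2)(LF)=L\,\mathcal LF .\tag{16}$$
By Lemma 1, $H=uL$ is a positive Dirichlet eigenfunction with eigenvalue $p/2-1$. It is therefore the ground state. Let $q_0(z)=\mathbb P^0\{\mathcal S_1\mid z(1)=z\}$. By (4), $(q_0,H)>0$. The spectral theorem gives
$$x^{1-p/2}\,\mathbb E^0[(LF)(z(x));\mathcal S_x]\to c_0\,(LF,H)\quad\text{as }x\to\infty,\qquad c_0=\frac{(q_0,H)}{(H,H)} .$$
So the limit in (15) equals $(c_0(LF,H)+o(1))\log M$ as $M\to\infty$.

Both $L\omega$ and $H$ vanish at $z_p$, and they and their derivatives grow at most polynomially. Green's identity, (16) and Lemma 1(c) give
$$\big(L[\gamma-(1-v)^2],H\big)=\big((\mathcal G+1-p/2)(L\omega),H\big)=0 .$$
Apply (15) with $F=1$ and with $F=(1-v)^2$, and use (14). Taking first $M$ and then $N$ large, we obtain $\mathbb E\tau\ge c\ell_N$ and
$$\mathbb E\sum_{t<\tau}(1-v(z_t))^2\,\mathbf 1_{\{\alpha\le r\}}\ge(\gamma-\epsilon)\,\mathbb E\tau .$$
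By (14), also $\mathbb E[\tau I(\alpha)]=(I(0)+o(1))\mathbb E\tau$. Since $\mathbb E\tau\to\infty$, Lemma 2 and (8) give the first claim, after rescaling $\epsilon$. ∎

**Lemma 5.** *Fix $\epsilon$ and $M$, and assume (5). Run Stage 2 without its cap, for a deterministic $\tilde\theta$. Let $\Lambda(\xi)$ be the marginal likelihood ratio of $\tilde\theta+\xi\sqrt\beta\in\Theta$ to $\tilde\theta$, and let $Z$ be $\sqrt\beta$ times the score at $\tilde\theta$. Under $\theta=\tilde\theta$, along all sequences of $\tilde\theta$ and of bounded $\xi$,*
$$Z\Rightarrow\mathcal N(0,1+\epsilon),\qquad\log\Lambda(\xi)=\xi Z-\tfrac12(1+\epsilon)\xi^2+o_P(1).$$
*Moreover, $K'=o(K)$, and the number $n$ of samples in the stage satisfies $\beta n\le(1+\epsilon)/(\Gamma(\tilde\theta)-\epsilon)+o_P(1)$.*

*Proof.* Lemmas 3 and 4 give $\mathcal I\asymp\ell_N$. Hence $K'\asymp1/(\beta\ell_N)=o(K)$ and $\beta K'\mathcal I\to1+\epsilon$. The bound on $\beta n$ follows from Lemma 4, because $\operatorname{Var}(\beta n)\le\beta^2K'MN\,\mathbb E\tau\le C\beta N\to0$.

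Put $h=\xi\sqrt\beta$. For one source with known $\alpha$, let $\Lambda_t^\alpha$ be the likelihood ratio of $\tilde\theta+h$ to $\tilde\theta$ after $t$ samples. Then $G_t=\Lambda^\alpha_t-1-h\sigma_t(\alpha)$ is a $\mathbb P_\alpha$-martingale.

Suppose $h^2t\le1$. The exponential family form gives $\|\Lambda_t^\alpha\|_8\le e^{Ch^2t}\le C$. Also,
$$\partial_h^2\Lambda_t^\alpha=\Lambda_t^\alpha\,(\sigma_t^2+\partial_\theta\sigma_t),$$
where the bracket is evaluated at $\tilde\theta+h$ and has $L^8$ norm $O(t)$. Taylor's formula gives $\|G_t\|_4\le Ch^2t$.

Split the range of $\tau$ dyadically. The Cauchy–Schwarz and Doob inequalities, followed by Markov's inequality, give
$$\mathbb E_\alpha G_\tau^2\le Ch^4\sum_j4^j\,\mathbb P_\alpha\{\tau\ge2^j\}^{1/2}\le Ch^4(\mathbb E_\alpha\tau^6)^{1/3}.$$
In the same way, $\mathbb E_\alpha\sigma_\tau(\alpha)^4\le C(\mathbb E_\alpha\tau^6)^{1/3}$. By Lemma 4 and $\tau\le MN$, the $g$-average of $(\mathbb E_\alpha\tau^6)^{1/3}$ is at most $CN\ell_N$.

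The marginal likelihood ratio $1+X$ and the score $S_\tau$ of one run are the conditional expectations of $\Lambda_\tau^\alpha$ and $\sigma_\tau(\alpha)$ given its data. Jensen's inequality therefore yields
$$K'\,\mathbb E(X-hS_\tau)^2\le C\beta N\to0,\qquad K'\beta^2\,\mathbb ES_\tau^4\le C\beta N\to0 .$$
Both $X$ and $S_\tau$ are centered. Lyapunov's theorem gives the limit of $Z$. For the $K'$ independent runs, the two bounds also give
$$\sum_i X_i=\xi Z+o_P(1),\qquad\sum_i X_i^2=(1+\epsilon)\xi^2+o_P(1),\qquad\max_i|X_i|=o_P(1).$$
Expanding $\sum_i\log(1+X_i)$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

Take a feasible procedure with $\mathbb ET<\infty$, and truncate it at $T\wedge n$. Let $\tau_i$ be the number of samples it takes from source $i$. Given $\theta$, the other streams are independent of source $i$ and of $\alpha_i$. So $\tau_i$ is a stopping time in the sense of Appendix A.

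The score of the whole history is $\mathbf S=\sum_iS_{i,\tau_i}$. Given $\theta$, it is a sum of martingale differences, one for each sample. Hence
$$\mathbb E[\mathbf S\mid\theta]=0,\qquad\mathbb E[\mathbf S^2\mid\theta]=\sum_i\mathbb E[S_{i,\tau_i}^2\mid\theta].\tag{17}$$

Let $q$ be continuously differentiable, with compact support in the interior of $\Theta$. Put $\Psi=q\mathbf S+(q\pi_\theta)'/\pi_\theta$. Write $\langle\cdot\rangle$ and $V$ for the posterior average over $\theta$ and the posterior variance at time $T\wedge n$. Integration by parts gives $\langle q\rangle=-\langle(\theta-\langle\theta\rangle)\Psi\rangle$. Therefore
$$\langle q^2\rangle-\|q'\|_\infty^2V\ \le\ \langle q\rangle^2\ \le\ V\langle\Psi^2\rangle .$$
Divide by $V$, use $V\le\beta$ on $\{T\le n\}$, and take expectations. The cross term in $\mathbb E\Psi^2$ vanishes by (17), so
$$\beta^{-1}\,\mathbb E[q(\theta)^2;T\le n]\le\mathbb E[q(\theta)^2\mathbf S^2]+C_q .\tag{18}$$

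For $j\in\{0,1\}$, choose $\epsilon$ and $q$ such that $q^2\le1/(\Gamma_j+\epsilon)$ and $\mathbb Eq^2\ge W_j-h/2$.

For $j=1$, (17) and Lemma 3(a) bound the right side of (18) by $\mathbb ET+C(h)K$. Letting $n\to\infty$ gives the second bound of the theorem.

For $j=0$, we may assume that $\beta\,\mathbb ET\le W_0$. Take $n=\lceil n_0/\beta\rceil$, with $n_0$ so large that $\|q\|_\infty^2W_0/n_0\le h/2$. By Markov's inequality, the left side of (18) is at least $(W_0-h)/\beta$. By Lemma 3(b), the right side is at most $\mathbb ET+C(h)K\beta^{p/2-1}$. This gives the first bound. ∎

## Appendix C: Proof of Theorem 2

Fix $\epsilon<\min\{1,\frac12\min\Gamma_0\}$, and use the procedure of Section 4. By Lemma 5, it has enough sources when $\beta$ is small. For the analysis, let sampling continue past $T$. By (7),
$$\mathbb E(\tilde\theta_n-\theta)^4\le C/n^2 .\tag{19}$$
In particular, $\xi\triangleq(\theta-\tilde\theta)/\sqrt\beta$ satisfies $\mathbb E\xi^4\le C/\epsilon^2$.

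**Step 1: contiguity.** For now, run Stage 2 without its cap. Let $\tilde{\mathbb P}$ be the law under which $\theta$, $\alpha_1$ and Stage 1 are unchanged, while Stage 2 is generated at $\tilde\theta$. Then $d\mathbb P/d\tilde{\mathbb P}=\Lambda(\xi)$.

For bounded $\xi$, Lemma 5 shows that every subsequential limit law of $\Lambda(\xi)$ has mean one. These likelihood ratios are therefore uniformly integrable. Since $\xi$ is tight, $\mathbb P$ is contiguous to $\tilde{\mathbb P}$. So, under $\mathbb P$ as well, $Z$ is tight and the length bound of Lemma 5 holds. In particular, the cap is reached with probability tending to zero.

**Step 2: the posterior variance.** Let $\Pi_1$ and $\Pi_2$ be the posterior laws of $\xi$ after Stages 1 and 2, so that $d\Pi_2\propto\Lambda\,d\Pi_1$. Put $\tilde\Lambda(x)=\exp\{xZ-(1+\epsilon)x^2/2\}$, and fix $A>0$.

For each $A'$, Lemma 5 and uniform integrability give
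$$\mathbb E_{\tilde\theta}\big[\,|\Lambda(x)-\tilde\Lambda(x)|\,;\,|Z|\le A'\big]\to0,$$
uniformly in $\tilde\theta$ and in admissible $|x|\le A$. By Fubini's theorem, tightness of $Z$ and contiguity,
$$\int_{[-A,A]}|\Lambda-\tilde\Lambda|\,d\Pi_1=o_P(1).$$

Next we use the Bernstein–von Mises theorem [14, Theorem 10.1]. It applies to an i.i.d. model that is differentiable in quadratic mean, has nonsingular information, and admits uniformly consistent tests, with a prior density continuous and positive at the true point. It states that the total variation distance between the rescaled posterior and a Gaussian tends to zero in probability. That Gaussian has a tight mean, and its covariance is the inverse information matrix.

These conditions hold for Stage 1 at every interior $(\theta,\alpha_1)$, with tests supplied by (7). Hence $\Pi_1$ is within $o_P(1)$ in total variation of a Gaussian $\tilde\Pi_1$ with tight mean and variance $1/(\epsilon I(\theta,\alpha_1))$.

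The supremum of $\tilde\Lambda$ on $[-A,A]$ is tight, and so is the reciprocal of $\int_{[-A,A]}\tilde\Lambda\,d\tilde\Pi_1$. Thus $\Pi_2$, conditioned on $[-A,A]$, is within $o_P(1)$ in total variation of the law proportional to $\tilde\Lambda\,d\tilde\Pi_1$ on $[-A,A]$. The latter law is a Gaussian of variance less than $1/(1+\epsilon)$, conditioned on an interval. Such conditioning does not increase the variance of a Gaussian.

Let $x_A\in[-A,A]$ be the mean of this conditioned Gaussian. Then
$$\operatorname{Var}(\Pi_2)\le\int(x-x_A)^2\,d\Pi_2\le\frac1{1+\epsilon}+o_P(1)+\frac4{A^2}\int x^4\,d\Pi_2 .$$
The last integral has expectation $\mathbb E\xi^4\le C/\epsilon^2$. Letting $\beta\to0$ and then $A\to\infty$ shows that $\mathbb P\{\operatorname{Var}(\Pi_2)>1\}\to0$.

So, with probability tending to one, the procedure has stopped by the end of Stage 2. Since $\Gamma$ is continuous,
$$\beta T\le\epsilon+\frac{1+\epsilon}{\Gamma(\theta)-\epsilon}+o_P(1).\tag{20}$$

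**Step 3: expectations.** Restore the cap. At time $t=n_1+n_2+j$, source 1 has been sampled at least $j$ times. Hence $V_t\le\mathbb E[(\tilde\theta_j-\theta)^2\mid\mathcal F_t]$, and (19) gives
$$\mathbb P\{T>n_1+n_2+j\}\le\beta^{-2}\,\mathbb EV_t^2\le C/(\beta j)^2 .$$
Thus $T$ is almost surely finite, and $\beta T$ is uniformly integrable. Taking expectations in (20) and then letting $\epsilon\to0$ gives $\limsup\beta T^*(\beta,K)\le\mathbb E[1/\Gamma(\theta)]$. ∎

## Appendix D: Proof of Theorem 4

The upper bound is Theorem 2. By (17) and (18), the lower bound follows once we show, for one source and every stopping time $\tau$, that
$$\mathbb ES_\tau^2\le(I+\gamma)\,\mathbb E\tau,\qquad\gamma=2/\pi .\tag{21}$$
By conditioning on the auxiliary randomness, we may assume that $\tau\ge1$.

Let $L_y(z)=\int_0^ye^{-az-a^2/2}\,da$. We first show that there are absolute constants $y_0$ and $C$ such that
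$$1/L_y(z)-\gamma L_y(z)\le2\gamma z+C/y\qquad\text{for all }z\in\mathbb R,\ y\ge y_0.\tag{22}$$
For $p=1$ we have $s=1/L$, so the inequality $\omega\ge0$ reads $1/L-\gamma L\le2\gamma z$. Take $A$ large. For $z\le-A$, (22) holds because $L_y\ge L_1\ge ce^{|z|/2}$. For $z\ge-A$, Markov's inequality gives $L_y\ge(1-m/y)L$, and $m/y\le1/2$ when $y_0$ is large. So the left side of (22) exceeds $1/L-\gamma L$ by at most $(2ms+\gamma mL)/y$. Here $ms\le1$, and $mL$ is bounded on $[-A,\infty)$. This proves (22).

Let $P_t$ be the posterior density of the bias $B\alpha$ on $[0,B]$, given $\theta$. Then
$$S_t=\sqrt I\sum_{j\le t}Z'_j+\big(P_t(B)-P_t(0)\big).$$
The two terms are orthogonal martingales. Hence
$$\mathbb ES_\tau^2\le I\,\mathbb E\tau+\mathbb EP_\tau(0)^2+\mathbb EP_\tau(B)^2 .$$

Put $y=B\sqrt\tau/4$. We have $P_\tau(0)\le\sqrt\tau/L_y(z_\tau)$. A change of measure to $\mathbb P_0$ gives
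$$\mathbb EP_\tau(0)^2=B^{-1}\,\mathbb E_0P_\tau(0),\qquad\mathbb E[\tau;\alpha\le\tfrac14]=B^{-1}\,\mathbb E_0\big[\sqrt\tau\,L_y(z_\tau)\big].$$
By optional stopping, $\mathbb E_0[\sqrt\tau z_\tau]=0$. So, for $B\ge4y_0$, (22) yields
$$\mathbb EP_\tau(0)^2\le\gamma\,\mathbb E[\tau;\alpha\le\tfrac14]+4C/B^2 .$$
The same bound holds at the other endpoint. Since $\mathbb E[\tau;\frac14<\alpha<\frac34]\ge\frac12$, we conclude that
$$\mathbb ES_\tau^2\le(I+\gamma)\,\mathbb E\tau+8C/B^2-\gamma/2 .$$
This proves (21) for all sufficiently large $B$. ∎
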